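# The Complexity of Optimal Policies for Agents with Probabilistic Resource Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

An agent with a consumable resource often has to bound the probability of exhausting its budget. Dolgov and Durfee formulated this requirement for transient Markov decision problems, approximated it by a linear program, and left its true complexity open. We determine this complexity for nonnegative costs written in binary and exact probability bounds. Our main theorem shows that the probability of an overrun can simulate any exponentially long sum of values of an arithmetic circuit. Consequently, checking a given stationary policy is equivalent to finding the sign of such a sum. Optimizing over deterministic stationary policies is complete for NP with this sign problem as an oracle. Optimizing over randomized stationary policies is equivalent to the existential theory of the reals extended with such sums. Both optimization problems are hard for the entire polynomial hierarchy, and the history-dependent problem is EXPTIME-complete. These lower bounds hold with one resource and no rewards.

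We also show that the linear program is nearly the best efficient way to construct stationary policies, in the following sense. For a budget $q$ and a probability bound $p_0$, it matches the value of every policy whose cost never exceeds $p_0q$. For every fixed $p_0\le 1/50$, meeting the same guarantee with $3p_0q$ is NP-hard.

## 1 Introduction

A vehicle whose expected energy use is within its battery capacity can still be stranded on many of its missions. Its designer would rather require that the battery run out with probability at most $p_0$, and then ask for the most rewarding policy with this property.

Dolgov and Durfee [7] included this requirement in their classification of agent architectures. In that classification, bounds on expected costs lead to linear programs. Adding determinism or action utilization costs leads to NP-complete problems, which they solve by mixed integer programming. For probabilistic constraints they give a conservative linear program, and they leave the complexity of the exact problem open (section 4.3.2 of [7]).

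One way to handle such a constraint is to record the accumulated cost in the state. This makes the model exponentially larger, and the resulting policy only suits an agent that can monitor its consumption. The formulation in [7] instead keeps the policy stationary. The policy is then a small object, but its chance of an overrun depends on exponentially many cost levels.

The contribution of this work is an exact characterization of the resulting problems, for transient models with nonnegative binary costs. The characterization uses two problems about arithmetic circuits, defined in section 2.3. SUM-SLP asks whether the sum of a circuit's values over all Boolean inputs is positive. SUM-ETR asks whether a system of sign conditions on such sums has a real solution.

| Policies | Bounds on expected costs | Bounds on overrun probabilities |
|---|---|---|
| one given stationary policy | in P | equivalent to SUM-SLP, for one resource (Theorem 2) |
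| deterministic stationary | NP-complete | $\mathrm{NP}^{\text{SUM-SLP}}$-complete (Theorem 3) |
| randomized stationary | in P | equivalent to SUM-ETR (Theorem 4) |
| history-dependent | in P | EXPTIME-complete (Theorem 5) |

The lower bounds in the last column need only one constraint and no rewards. It follows that the integer programming approach cannot be extended to probabilistic constraints unless the polynomial hierarchy collapses. These results concern exact comparison of probabilities. A separate result (Theorem 6) shows that the large safety margin of the linear program in [7] cannot be cut by a factor of three, provided that the output must be stationary, $p_0\le1/50$, and P ≠ NP.

Section 2 presents the model and section 3 reviews known results. Section 4 relates overrun probabilities to circuits, section 5 derives the classification, and section 6 treats approximation.

# 2 The Model

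## 2.1 Markov Decision Problem

An MDP has finitely many states and actions, and an initial distribution $\boldsymbol\alpha$. Executing action $a$ in state $i$ earns a reward $r_{ia}$ and uses $c^k_{ia}$ units of resource $k$. The agent then moves to state $j$ with probability $p^a_{ij}$, and leaves the system with probability $1-\sum_j p^a_{ij}$.

A *stationary* policy $\boldsymbol\pi$ picks action $a$ with probability $\pi_{ia}$, independently at each visit to state $i$. It is *deterministic* if every $\pi_{ia}$ is 0 or 1. A *history-dependent* policy may use the whole past, and may randomize.

Let $V(\boldsymbol\pi)$ be the expected total reward, and let the random variable $C^k$ be the total use of resource $k$. We call the event $C^k\ge q^k$ an *overrun*. The problem posed in [7] is

$$\max V(\boldsymbol\pi)\ \Big|\ P(C^k\ge q^k)\le p_0^k\quad\text{for all }k. \tag{1}$$

We drop the index $k$ when there is one resource.

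## 2.2 Assumptions

All data are rational and written in binary. Costs are nonnegative and budgets are positive, so after scaling we take them to be integers.

The MDP is *transient*: under every stationary policy and from every state, the agent leaves with probability 1. The expected number of steps is then bounded uniformly over all policies [13].

When we say that a state has one action, we mean that all actions behave alike there. Reductions are polynomial-time many-one reductions. Two problems are *equivalent* if each reduces to the other.

## 2.3 Circuits and Their Sums

An *arithmetic circuit* computes a polynomial from variables and the constant 1 by gates $+$, $-$, and $\times$. A *circuit sum* is a polynomial

$$F(\mathbf x)=\sum_{\mathbf y\in\{0,1\}^r}\Gamma(\mathbf x,\mathbf y), \tag{2}$$

represented by the circuit $\Gamma$. We place no bound on the degree. Such polynomials were studied by Malod [15]. We use three elementary facts.

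- **(F1)** A circuit with $s$ gates computes a polynomial of degree at most $2^s$. The absolute values of its coefficients add up to at most $2^{2^s}$.
- **(F2)** The product of two circuit sums is a circuit sum, obtained by using disjoint summation variables. So is a sum of polynomially many circuit sums. To give them common summation variables, multiply each circuit by $1-y_j$ for every variable $y_j$ that it lacks.
- **(F3)** Rational constants may be allowed when only signs matter. Represent each gate by a numerator and a positive denominator, both computed by circuits. The denominator does not depend on the variables. Complex numbers are represented by their real and imaginary parts.

We call the following problem SUM-SLP:

> *Given a circuit sum without variables $\mathbf x$, is its value positive?*

It contains both the PP-complete majority problem and PosSLP [1], which is the case $r=0$. We call its real version SUM-ETR:

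> *Given a Boolean combination of conditions $F_i(\mathbf x)>0$ and $F_i(\mathbf x)=0$ on circuit sums, does some $\mathbf x\in\mathbb R^n$ satisfy it?*

Without summation, this problem defines the class $\exists\mathbb R$. With formulas in place of circuits, it defines the class $\exists\mathbb R^\Sigma$ of Bläser, Dörfler, Liśkiewicz, and van der Zander [5].

# 3 Known Results

## 3.1 Linear Approximation

Let $x_{ia}$ be the expected number of executions of action $a$ in state $i$. For one resource, the program proposed in [7] is

$$\max\sum_{i,a}x_{ia}r_{ia}\ \left|\ \begin{array}{l}\sum_a x_{ja}-\sum_{i,a}x_{ia}p^a_{ij}=\alpha_j,\\ \sum_{i,a}x_{ia}c_{ia}\le p_0q,\qquad x_{ia}\ge0.\end{array}\right. \tag{3}$$

By the Markov inequality, its solution gives a stationary policy that is feasible for (eq. 1). This policy is at least as valuable as any policy whose cost never exceeds $p_0q$.

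## 3.2 Complexity

The closest earlier work is that of Haase and Kiefer [9]. For a fixed Markov chain, they show that comparing a cost probability with a threshold is hard for PP and for PosSLP. Haase, Kiefer, and Lohrey [10] place that problem in the counting hierarchy. Theorem 2 replaces these bounds by an equivalence.

For history-dependent policies, [9] proves EXPTIME-completeness when the cost may be tested for equality, and PSPACE-hardness for a single inequality. Balaji et al. [2] prove that recognizing an optimal first action is EXPTIME-complete for a horizon written in binary. McMahan [16] gives bicriteria approximation schemes for finite-horizon agents that may use memory.

If one budget is written in unary, the stationary problem is a reachability question for a parametric Markov chain of polynomial size, and so lies in $\exists\mathbb R$ [11]. Hardness for $\mathrm{NP}^{\mathrm{PP}}$ is familiar from planning in compactly represented domains [14]. All MDPs in this paper are given explicitly.

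# 4 The Probability of an Overrun

This section shows that overrun probabilities and circuit sums can express each other. We write $[z^b]\Phi$ for the coefficient of $z^b$ in $\Phi$.

## 4.1 From Policies to Circuits

For a stationary policy and one resource, define

$$A(z)_{ij}=\sum_a\pi_{ia}p^a_{ij}z^{c_{ia}},\qquad e(z)_i=\sum_a\pi_{ia}\Big(1-\sum_jp^a_{ij}\Big)z^{c_{ia}}.$$

The matrix $H=(I-A(0))^{-1}$ exists by transience, since $0\le A(0)\le A(1)$ entrywise.

**Lemma 1** *One can construct in polynomial time a circuit with rational constants that computes, from $z$, $\boldsymbol\pi$, and $H$, a polynomial $\Phi(z)$ with $P(C<q)=[z^{q-1}]\Phi$.*

**Proof:** Let $E(z)=H\,(A(z)-A(0))$. Grouping runs by the number of their nonfinal steps that have positive cost gives

$$\mathbb E\,z^C=\boldsymbol\alpha^T\sum_{t\ge0}E(z)^t\,H\,e(z).$$

The term with index $t$ is divisible by $z^t$. Choose the least $\ell$ with $2^\ell\ge q$, and set

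$$\Phi(z)=\boldsymbol\alpha^T\prod_{j<\ell}\big(I+E(z)^{2^j}\big)\,H\,e(z)\cdot\prod_{j<\ell}\big(1+z^{2^j}\big).$$

The first product retains all terms with $t<2^\ell$. The second adds up the coefficients of $z^0,\dots,z^{q-1}$ in position $q-1$. All powers are computed by repeated squaring. ■

Coefficients can be extracted by the usual Fourier formula. Let $W$ be a power of two that exceeds both $b$ and $\deg\Phi$, and let $\omega$ be a primitive $W$-th root of unity. Then

$$[z^b]\Phi=\frac1W\sum_{j=0}^{W-1}(\omega^j)^{W-b}\,\Phi(\omega^j). \tag{4}$$

If $j$ has binary digits $y_t$, then $\omega^j=\prod_t\big(1+y_t(\omega^{2^t}-1)\big)$. The right side of (eq. 4) is therefore a circuit sum with $\omega$ as an input.

## 4.2 From Point Probabilities to a Budget

The chance of an overrun can only increase with the cost, whereas a circuit can subtract. The next lemma lets a single budget compare two point probabilities.

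A *loop* is a part of an MDP in which the environment repeatedly tosses a fair coin. On heads the agent plays one *round* and returns for another toss. On tails it moves on. A loop thus has $j$ rounds with probability $2^{-j-1}$.

**Lemma 2** *Consider an MDP whose total cost $X$ has the same known rational mean $\mu$ under all policies. Suppose that every run passes through $\ell$ loops, and that $X\le\Lambda(\rho+1)$, where $\rho$ is the total number of rounds. Let $\Lambda$, $T$, and $\beta$ be positive integers given in binary. One can append an acyclic Markov chain and choose $q$ and $p_0$, in polynomial time, so that every policy satisfies*

$$q\,\big(p_0-P(C\ge q)\big)=P(X=T)-P(X=T+1)+\varepsilon$$

*for some $\varepsilon\in[0,2^{-\beta}]$.*

**Proof:** Put $h=2(\beta+\ell+\Lambda+T)$, $q=\Lambda(h+1)$, and $p_0=\mu/q$. Then $q\ge T+2$. Also $p_0\le1$, because $\mu\le\Lambda(\ell+1)$.

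Draw $\theta$ uniformly from $\{1,\dots,q\}$, and change the outcomes $T$ and $T+2$ to $T+1$. The appended chain charges $q-\theta$.

This chain has polynomial size. Indeed, the charge is a mixture of $O(\log q)$ uniform distributions on intervals whose lengths are powers of two. Each of these is a fixed offset plus fair binary digits.

An overrun occurs exactly when $\theta\le X$. For every integer $b\ge0$,

$$q\,P(\theta\le b)=\min(b,q)-\mathbf 1[b=T]+\mathbf 1[b=T+1].$$

Taking expectations gives the stated identity with $\varepsilon=\mathbb E\,(X-q)^+$.

Finally, $\mathbb E\,(3/2)^\rho=2^\ell$, and $j\le(3/2)^j$ for every integer $j$. Therefore

$$\varepsilon\le\Lambda\,\mathbb E\,(\rho-h)^+\le\Lambda\,2^\ell(2/3)^h\le2^{\Lambda+\ell-h/2}\le2^{-\beta}.\qquad\blacksquare$$

## 4.3 From Circuits to Policies

We can now prove the main theorem.

**Theorem 1** *Given a circuit sum $F$ in $n$ variables, one can construct in polynomial time an instance of (eq. 1) with one resource and no rewards, in which $n$ states have two actions and all others have one. It has the following property for some $\kappa>0$. For every $\mathbf x\in[0,1]^n$, the stationary policy that takes the first action in the $j$-th of these states with probability $x_j$ satisfies*

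$$\kappa F(\mathbf x)\ \le\ p_0-P(C\ge q)\ \le\ \kappa\big(F(\mathbf x)+\tfrac12\big). \tag{5}$$

*In particular, this policy is feasible if $F(\mathbf x)\ge0$, and infeasible if $F(\mathbf x)\le-1$.*

**Proof:** The construction has four steps:

1. Remove subtraction from the circuit.
2. Build two loops for each gate, and let their rounds emit formal monomials.
3. Show that the probability of one particular product of monomials evaluates the circuit.
4. Encode monomials as integer costs and apply Lemma 2.

The positional encoding in the last step is standard, and is also used in [7] and [9].

*Step 1.* Represent every gate of $\Gamma$ as a difference $g^+-g^-$. For instance, a product $gh$ becomes $(g^+h^++g^-h^-)-(g^+h^-+g^-h^+)$.

This gives a circuit without subtraction, with gates $g_1,\dots,g_m$ in topological order, such that $\Gamma=g_a-g_b$ for two of its gates. Each variable has exactly one input gate, and the constants 0 and 1 are allowed.

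Introduce formal variables $Y_i$ and $U_i$ for each gate, and two more variables $J$ and $Z$. Let $f_i$ be the definition of gate $i$. Thus $f_i$ is $0$, $1$, $x_j$, $y_j$, or one of $Y_j+Y_k$ and $Y_jY_k$ with $j,k<i$.

*Step 2.* The agent passes through stages $1,\dots,m$, each consisting of two loops. Every round emits a monomial. In the first loop of stage $i$, the monomial is chosen uniformly from the following list:

| $f_i$ | Monomials |
|---|---|
| $Y_j+Y_k$ | $U_iY_j,\ \ U_iY_k$ |
| $Y_jY_k$ | $U_iY_jY_k,\ \ U_iJ$ |
| $1$ | $U_i,\ \ U_iJ^2$ |
| $0$ | $U_iJ$ |

If $f_i=x_j$, each round passes through the $j$-th decision state. Its first action emits as in the row for 1, and its second action emits as in the row for 0.

If $f_i=y_j$, the environment tosses one fair coin on entry to the stage. The coin sets $y_j$ and sends the agent to a loop for that constant.

In the second loop of stage $i$, a round emits $U_iY_i$ or $U_iJ$ with equal probability. After stage $m$, a final fair coin emits $Y_a$ or $Y_bZ$.

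*Step 3.* Let $\nu$ be the product of all emitted monomials. Fix $\mathbf x$ and condition on $\mathbf y$. The loops are then independent, so their generating functions multiply.

We only need monomials that are free of $J$, so we set $J=0$. A round in the first loop of stage $i$ then has generating polynomial $U_if_i/2$, and a round in the second loop has $U_iY_i/2$. The stage contributes the factor

$$\frac{1/2}{1-U_if_i/4}\cdot\frac{1/2}{1-U_iY_i/4}.$$

Let $N=2^m$. The coefficient of $U_i^N$ in this factor is $4^{-N-1}S_i$, where

$$S_i=\sum_{t=0}^Nf_i^{\,t}\,Y_i^{\,N-t}.$$

Since $f_i$ does not involve $Y_i$, every polynomial $g$ of degree at most $N$ in $Y_i$ satisfies

$$[Y_i^N]\,(g\,S_i)=\sum_{t=0}^N f_i^{\,t}\,[Y_i^t]\,g=g\big|_{Y_i=f_i}. \tag{6}$$

This is a finite form of Cauchy's integral formula: extracting a coefficient performs a substitution.

Start with $g=Y_a$ and apply (eq. 6) for $i=m,m-1,\dots,1$. At step $i$, the remaining factors $S_1,\dots,S_{i-1}$ do not involve $Y_i$. Each substitution at most doubles the total degree of $g$ in the $Y$ variables, so this degree never exceeds $N$. The result is $g_a(\mathbf x,\mathbf y)$. The same argument applies to $Y_b$.

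Let $\nu_0=\prod_iU_i^NY_i^N$. Averaging over $\mathbf y$ and the final coin gives

$$P(\nu=\nu_0)-P(\nu=\nu_0Z)=\kappa_0F(\mathbf x),\qquad\kappa_0=2^{-r-1}\,4^{-m(N+1)}. \tag{7}$$

*Step 4.* Let $B=4mN$ and $D=B^{2m+2}$. Give the variables $Z,J,Y_1,\dots,Y_m,U_1,\dots,U_m$ the costs $B^0,B^1,\dots,B^{2m+1}$, in this order. Then add $D$ to the cost of each $U_i$.

The cost of a monomial is the sum of the costs of its factors. It is charged in an auxiliary state with one action. Let $X$ be the cost of $\nu$, and let $T$ be the cost of $\nu_0$. The costs of emitted monomials, and $T$ itself, have polynomially many bits.

Suppose that $X\in\{T,T+1\}$. Every round costs at least $D$, and $T+1<(mN+1)D$, so there were at most $mN$ rounds. Every exponent in $\nu$ is therefore at most $2mN+1<B$. Hence the exponents are exactly the base-$B$ digits of $X\bmod D$. It follows that $X=T$ if and only if $\nu=\nu_0$, and $X=T+1$ if and only if $\nu=\nu_0Z$.

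The two actions of a decision state have the same expected cost, namely the cost of $U_iJ$. Thus $\mathbb E X$ is the same under all policies. It is easy to compute, since each loop has one round on average. Also $X\le2D(\rho+1)$.

Apply Lemma 2 with $\ell=2m$, $\Lambda=2D$, and $2^{-\beta}=\kappa_0/2$. The integer $\beta$ has polynomially many bits. Together with (eq. 7), the lemma gives (eq. 5) with $\kappa=\kappa_0/q$. Every loop ends with probability 1, so the MDP is transient. ■

## 4.4 Example

To illustrate (eq. 6), take the gates $f_1=x$ and $f_2=Y_1^2$, for which $N=2$ is enough. The two extractions are

$$[Y_2^2]\ Y_2\,(Y_2^2+Y_1^2Y_2+Y_1^4)=Y_1^2,\qquad[Y_1^2]\ Y_1^2\,(Y_1^2+xY_1+x^2)=x^2.$$

Hitting the target cost forces the first loop to run once for each use of $x$ by the later gate. The accumulated cost thus carries information between stages, although the agent remembers nothing.

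# 5 Optimal Policies

## 5.1 A Given Policy

We begin with the question that any search for a policy has to answer, which we call CHECK-PROB:

> *Given a transient MDP with one resource, numbers $q$ and $p_0$, and a stationary policy with rational probabilities, is $P(C\ge q)\le p_0$?*

**Theorem 2** CHECK-PROB *is equivalent to* SUM-SLP.

**Proof:** We first reduce CHECK-PROB to SUM-SLP. Compute $H$ exactly. By Lemma 1 and (F3), we obtain a circuit with $s$ gates for an integer polynomial

$$\Psi(z)=\Delta\cdot\big((1-p_0)z^{q-1}-\Phi(z)\big),\qquad\Delta>0.$$

The constraint holds if and only if the integer $\psi=[z^{q-1}]\Psi$ is at most 0.

Apply (eq. 4) to $\Psi$, with $W$ the least power of two above $2^s$ and $q$. The right side is a polynomial in $\omega$ of degree less than $2W^2$. By (F1), its coefficients have absolute sum at most $2^{2^s}$. If $2W^2|\epsilon|\le1$, replacing $\omega$ by $\omega(1+\epsilon)$ therefore changes its value by at most $4W^2|\epsilon|\,2^{2^s}$.

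Compute a complex rational approximation $w$ of $\omega=\exp(2\pi\mathrm i/W)$ with error at most $1/(6W)$. Improve it inside the circuit by the Newton iteration

$$w\leftarrow w\,\big(1+(1-w^W)/W\big).$$

If $w=\omega(1+\epsilon)$ and $W|\epsilon|\le1$, then $w^W=1+W\epsilon+\xi$ with $|\xi|\le W^2|\epsilon|^2$. The new relative error is $-\epsilon^2-(1+\epsilon)\xi/W$, which has modulus at most $3W|\epsilon|^2$. After $t$ iterations, the error is thus at most $2^{-2^t}$.

Polynomially many iterations give a circuit sum $\tilde\psi$ with $|\tilde\psi-\psi|<1/2$. The constraint holds if and only if $1/2-\operatorname{Re}\tilde\psi>0$. By (F2) and (F3), this is an instance of SUM-SLP.

Conversely, let the integer $F$ be an instance of SUM-SLP. Theorem 1, applied to $F-1$ with $n=0$, gives a Markov chain that satisfies its constraint exactly when $F>0$. ■

## 5.2 Deterministic Policies

We call the following problem DET-PROB:

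> *Given a transient instance of (eq. 1) and a rational number $U$, is there a deterministic stationary policy that satisfies all constraints and has value at least $U$?*

**Theorem 3** DET-PROB *is complete for* $\mathrm{NP}^{\text{SUM-SLP}}$. *Hardness holds with one resource and no rewards.*

**Proof:** For membership, guess the policy and compute its value. Check each constraint with one oracle call, using Theorem 2.

For hardness, consider a nondeterministic polynomial-time machine with a SUM-SLP oracle, and fix its input. We may assume that it makes exactly $t$ queries. We combine all the oracle answers into one inequality by guessing the approximate value of each sum.

There is a circuit of polynomial size that simulates any query circuit from a bit string $\mathbf d$ describing it. Each simulated gate selects its operands and its operation by multiplying the candidates by bits of $\mathbf d$. Unused summation variables only multiply the sum by a power of two. Doubling the sum and subtracting 1 gives a circuit sum $S(\mathbf d)$. Its value is an odd integer, which is positive exactly when the oracle answers yes.

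Let the bit string $\mathbf x$ contain the machine's choices, its queries $\mathbf d_1,\dots,\mathbf d_t$, and estimates $a_i=\pm m_i2^{k_i}$. Here $m_i$ and $k_i$ are written in binary, so a circuit can compute $a_i$ from $\mathbf x$. Let the circuit $\chi(\mathbf x)\in\{0,1\}$ check that the machine makes these queries and accepts when the answers are given by the signs of the $a_i$. Define

$$F(\mathbf x)=\chi(\mathbf x)\Big(\prod_ia_i^2-\sum_i\big(S(\mathbf d_i)-a_i\big)^2\prod_{j\ne i}a_j^2\Big)-1.$$

By (F2), this is a circuit sum of polynomial size. It takes integer values on bit strings.

Suppose that $F(\mathbf x)\ge0$. Then $\chi(\mathbf x)=1$, all $a_i$ are nonzero, and $\sum_i(S(\mathbf d_i)/a_i-1)^2<1$. Each $a_i$ therefore has the correct sign, and the machine accepts.

Conversely, take an accepting computation. Let $a_i$ be $S(\mathbf d_i)$ truncated to its leading $\lceil\log_2t\rceil+2$ bits. By (F1), $k_i$ has polynomially many bits. We have $|S(\mathbf d_i)/a_i-1|\le1/(2t)$, so the bracket is a positive integer and $F(\mathbf x)\ge0$.

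Now apply Theorem 1. Its deterministic policies correspond exactly to the bit strings $\mathbf x$. ■

## 5.3 Randomized Policies

Let RAND-PROB be the same question for all stationary policies, with real action probabilities. This is the decision version of the problem left open in [7].

We need a bound of Basu and Roy [3]. Consider a subset of $\mathbb R^n$ defined by a conjunction of $s$ equations and weak inequalities, of degree at most $d$ (with $d\ge2$) and with integer coefficients of at most $\tau$ bits. There is an explicit radius

$$2^{(\tau+\log s)\,d^{O(n)}}$$

such that the ball of this radius about the origin meets every connected component of the set, and contains every bounded component.

**Theorem 4** RAND-PROB *is equivalent to* SUM-ETR. *Hardness holds with one resource and no rewards.*

**Proof:** To reduce RAND-PROB to SUM-ETR, introduce real variables for $\boldsymbol\pi$, a value vector $\mathbf v$, one matrix $H$ for each resource, and the two parts of $\omega$. Let $W$ be a power of two exceeding all budgets and the degrees of all polynomials given by Lemma 1. Impose the following conditions:

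- $\pi_{ia}\ge0$ and $\sum_a\pi_{ia}=1$.
- $v_i=\sum_a\pi_{ia}\big(r_{ia}+\sum_jp^a_{ij}v_j\big)$ and $\boldsymbol\alpha^T\mathbf v\ge U$.
- $\omega^{W/2}=-1$, which says that $\omega$ is a primitive $W$-th root of unity.
- For each resource, $H(I-A(0))=I$, and the real part of the sum in (eq. 4) with $b=q-1$ is at least $1-p_0$.

By transience, $\boldsymbol\pi$ determines $\mathbf v$ and each $H$. By Lemma 1, the conditions are satisfiable exactly when the required policy exists.

For the converse, take an instance of SUM-ETR. Replace each $F_i(\mathbf x)$ by a new variable $v_i$, and push all negations down to the atoms. Using fresh variables $w$, express $v_i>0$ as $v_iw^2-1=0$, $v_i\le0$ as $v_i+w^2=0$, and $v_i\ne0$ as $v_iw-1=0$. Express disjunctions by products and conjunctions by sums of squares.

This gives one circuit $E(\mathbf v,\mathbf w)$. The instance is satisfiable if and only if the nonnegative circuit sum

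$$Q=E(\mathbf v,\mathbf w)^2+\sum_i\big(v_i-F_i(\mathbf x)\big)^2$$

has a real zero.

By (F1) and the bound of Basu and Roy, if $Q$ has a zero, it has one with all coordinates in $[-R,R]$. Here $R=2^{2^t}$ and $t$ is polynomial in the input size, so a small circuit computes $R$. Substitute $R(2u_j-1)$ for the $j$-th variable, and call the result $Q'(\mathbf u)$. If the instance is satisfiable, $Q'$ vanishes somewhere on the unit cube.

Otherwise $Q'$ is positive on the cube. The set of pairs $(\mathbf u,w)$ with $\mathbf u$ in the cube and $wQ'(\mathbf u)=1$ is then bounded. The same bound gives $Q'\ge1/R'$ on the cube, where $R'$ depends only on the input size and again has a small circuit.

Thus $F=-R'Q'$ either vanishes somewhere on the cube or is at most $-1$ throughout it, according to the answer. Theorem 1 completes the reduction. ■

**Corollary 1** DET-PROB *and* RAND-PROB *are hard for* $\mathrm{NP}^{\mathrm{PP}}$, *and hence for the polynomial hierarchy.* RAND-PROB *is also hard for* $\exists\mathbb R^\Sigma$. *Both problems are in PSPACE.*

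**Proof:** SUM-SLP is PP-hard, and $\mathrm P^{\mathrm{PP}}$ contains the polynomial hierarchy [18]. The formula constructed for Theorem 3 becomes an instance of SUM-ETR when we add the equations $x_j^2=x_j$. Hence DET-PROB reduces to RAND-PROB. The lower bounds now follow from Theorems 3 and 4.

For the upper bound, it suffices to decide whether $Q$ has a zero. Its coefficients can be computed gate by gate in polynomial parallel time with exponentially many processors. Renegar's algorithm [17] tests an $n$-variable polynomial of degree $d$ with $\tau$-bit coefficients in parallel time $(n\log d\log\tau)^{O(1)}$, using $\tau^{O(1)}d^{O(n)}$ processors. The total parallel time is polynomial, so the computation can be simulated in polynomial space. ■

Mixed integer programming is in NP. Neither problem can therefore be reduced to it unless the polynomial hierarchy equals NP.

## 5.4 History-dependent Policies

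Let HIST-PROB be the same question for history-dependent policies. When rewards are present, its hardness already follows from the equality problem in [9], by setting rewards equal to costs. Lemma 2 shows that rewards are unnecessary.

**Theorem 5** HIST-PROB *is EXPTIME-complete. Hardness holds with one resource and no rewards.*

**Proof:** For membership, add the use of each resource, capped at its budget, to the state. The overrun probabilities become linear in the occupancy measure, which gives a linear program of exponential size.

For hardness we use countdown games, as in [9]. Such a game has $n$ positions, arcs with positive integer weights at most $w$, a starting position, and a target $b\ge1$. In each move the first player names a weight available at the current position, and the second player chooses an arc of that weight. Deciding whether the first player can force the named weights to add up to exactly $b$ is EXPTIME-complete [12].

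Let $D=bw+1$ and $T=2b(D+1)$. A fair coin sends the agent to one of two loops.

In a round of the first loop, the agent names an available weight $k$, or passes by naming $k=0$. With probability 1/2 the round is *real*. It then costs $2(D+k)$ and moves to a uniformly random successor along an arc of weight $k$, or stays in place if $k=0$. Otherwise the round costs $2(T+D-k)>T+1$ and the position does not change.

The second loop has the same costs with $k=1$ forced, and entering it costs 1. The expected cost of a round is $T+2D$ whatever the agent does, so Lemma 2 applies.

We have $X=T+1$ exactly when the second loop has $b$ rounds, all real. This has probability $4^{-b-1}$.

Since $bw<D$, we have $X=T$ exactly when the first loop has $b$ rounds, all real, whose weights add up to $b$. If the first player wins, the agent can make this probability $4^{-b-1}$, by playing a winning strategy and then passing. Otherwise the random successors follow a winning strategy of the second player with probability at least $n^{-b}$. Every policy then has $P(X=T)\le4^{-b-1}(1-n^{-b})$.

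Take $\beta=(n+2)b+3$, so that $2^{-\beta}<4^{-b-1}n^{-b}$. By Lemma 2, a feasible policy exists exactly when the first player wins. ■

# 6 Approximation

The preceding reductions depend on extremely small differences between probabilities. One might therefore hope for an efficient approximation that is much less conservative than (eq. 3), whose guarantee covers only the fraction $p_0$ of the budget. For stationary policies, little improvement is possible.

**Theorem 6** *Fix a rational $p_0\in(0,1/50]$. Given a transient MDP with one resource, polynomially bounded costs and budget $q$, and a number $U$, it is NP-hard to distinguish between the following cases:*

1. *Some deterministic stationary policy has value at least $U$, and its cost never exceeds $3p_0q$.*
2. *Every stationary policy of value at least $U$ has $P(C\ge q)>p_0$.*

**Proof:** Let $G$ be a directed graph with $n$ vertices and distinct terminals $s_1,t_1,s_2,t_2$. Deciding whether it has vertex-disjoint paths from $s_1$ to $t_1$ and from $s_2$ to $t_2$ is NP-complete [8]. Delete the arcs leaving $t_1$ and $t_2$, and add a self-loop at every other vertex. This does not change the answer.

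We chain copies of $G$, a device also used for long-path problems in [4]. The agent must travel up the chain to earn a reward, and then travel back. We will show that without disjoint paths a stationary policy cannot travel quickly in both directions.

*Construction.* Set

$$k=\lceil0.34/p_0\rceil,\qquad\delta=\frac1{1000k},\qquad L=50Mn,\qquad q=kL,\qquad U=0.99,$$

where $M=400kn\lceil\ln(1/\delta)\rceil$. Note that $0.34\le p_0k\le0.36$.

The states are the vertices of copies $G_1,\dots,G_M$, together with a *top* state. The agent starts at $s_1$ in $G_1$. Its actions are as follows:

- At a vertex other than $t_1$ and $t_2$, it chooses an outgoing arc.
- From $t_1$ in $G_j$, it goes to $s_1$ in $G_{j+1}$, or to the top if $j=M$.
- From $t_2$ in $G_j$, it goes to $s_2$ in $G_{j-1}$, or leaves the system if $j=1$.

Each of these actions costs 1 and earns nothing. With probability $\delta/q$ it fails, and the agent leaves the system.

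The single action at the top costs $L$ and earns 1. The agent then leaves with probability $1/k$, and otherwise moves to $s_2$ in $G_M$. Every action can end the run, so the MDP is transient.

*Disjoint paths exist.* Follow the two paths in every copy. This is a deterministic stationary policy. Its cost is at most $L+Mn=1.02L\le3p_0q$, and its value is at least $1-Mn\delta/q\ge U$.

*Disjoint paths do not exist.* Fix a stationary policy. Consider a run inside $G_j$, stopped when it reaches $t_1$ or $t_2$. Let $\varphi_1(v)$ and $\varphi_2(v)$ be the probabilities of reaching these terminals from $v$. Put $a_j=\varphi_1(s_1)$ and $b_j=\varphi_2(s_2)$. We claim that

$$a_j+b_j\le1. \tag{8}$$

Suppose otherwise, so that both numbers are positive. There is a path from $s_1$ to $t_1$ on which $\varphi_1\ge a_j$. Indeed, if every such path met a vertex of smaller value, stopping at the first such vertex would give $\varphi_1(s_1)<a_j$. Likewise, there is a path from $s_2$ to $t_2$ on which $\varphi_2\ge b_j$. Since $\varphi_1+\varphi_2\le1$, these paths are disjoint, which is a contradiction.

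Let $p_\uparrow$ be the probability that the agent reaches the top before its cost reaches $q$. For an agent started at $s_2$ in $G_M$, let $p_\downarrow$ be the probability of reaching $t_2$ in $G_1$ before returning to the top and before its cost reaches $q$. We next prove

$$p_\uparrow\,p_\downarrow\le\delta^2, \tag{9}$$

an estimate in the spirit of the Carne–Varopoulos bound for reversible walks [6].

Consider an idealized walk on the copies. Entering $G_j$ from below, it passes through with probability $a_j$ and otherwise turns back. Entering from above, it passes through with probability $b_j$ and otherwise turns back. Every finite sequence of completed visits is at least as likely for this walk as for the agent.

Let $\lambda=M/(4q)$ and $z=1-\lambda^2$. Weight each trajectory by its probability times $z$ raised to its number of visits. Stop it when it leaves the stack $G_1,\dots,G_j$, and define three total weights:

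- $u_j$, for entering at the bottom and leaving at the upper end;
- $d_j$, for entering at the upper end and leaving at the bottom;
- $R_j$, for entering and leaving at the upper end.

Thus $u_0=d_0=1$ and $R_0=0$. Write $a=a_j$, $b=b_j$, $R=R_{j-1}$, and $w=1-z(1-a)R$. Summing over the bounces between $G_j$ and the stack below it gives

$$u_j=\frac{za}{w}\,u_{j-1},\qquad d_j=\frac{zb}{w}\,d_{j-1},\qquad R_j=z(1-b)+\frac{z^2abR}{w}.$$

We have $0\le R_j\le z$. Direct calculation and (eq. 8) yield

$$R_j-\frac{za}{w}=\frac zw(1-a-b)(1-zR)\ge0,\qquad z-R_j=\frac{zb}{w}(1-zR)\ge\frac{zb}{w}(1-R).$$

Multiplying over $j$, and using $R_0=0$ to shift the denominators, we obtain

$$u_Md_M\le\prod_{j=1}^M\frac{R_j(z-R_j)}{1-R_{j-1}}\le\prod_{j=1}^M\frac{R_j(z-R_j)}{1-R_j}.$$

With $\sigma=1-R_j$, each factor in the last product equals $1+\lambda^2-\sigma-\lambda^2/\sigma$, which is at most $(1-\lambda)^2$.

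Every visit costs at least 1, so $z^qp_\uparrow\le u_M$ and $z^qp_\downarrow\le d_M$. Hence

$$p_\uparrow p_\downarrow\le z^{-2q}(1-\lambda)^{2M}\le\exp(4q\lambda^2-2M\lambda)=\exp\Big(-\frac{M}{200kn}\Big)\le\delta^2.$$

This proves (eq. 9).

Now suppose that the policy has value at least $U$, and let $h$ be its probability of ever reaching the top. Each visit to the top is the last with probability at least $1/k$. The value is therefore at most $hk$, so $h\ge0.99/k$. By (eq. 9), one of $p_\uparrow$ and $p_\downarrow$ is at most $\delta$.

If $p_\uparrow\le\delta$, then $P(C\ge q)\ge h-\delta>0.36/k\ge p_0$.

If $p_\downarrow\le\delta$, consider the agent after it moves from the top to $G_M$. To leave the system without returning to the top or paying another $q$, it must either descend quickly or suffer a failure within $q$ actions. This has probability at most $2\delta$. Each visit to the top is thus followed by another visit or by an overrun with probability at least $(1-1/k)(1-2\delta)$. Since $k$ visits cost $q$,

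$$P(C\ge q)\ge h\Big(1-\frac1k\Big)^{k-1}(1-2\delta)^{k-1}\ge\frac{0.99\cdot0.998}{e\,k}>\frac{0.36}{k}\ge p_0.\qquad\blacksquare$$

In these instances, a proposed policy can be checked in polynomial time by tabulating its accumulated cost. Therefore, unless P = NP, no polynomial-time algorithm always returns a feasible stationary policy that matches every deterministic policy whose cost never exceeds $3p_0q$. The linear program (eq. 3) provides this guarantee with $p_0q$.

# 7 Summary

We have answered the question of Dolgov and Durfee about probabilistic constraints, for transient MDPs with nonnegative binary costs. A single overrun probability can simulate an arbitrary circuit sum (section 4). This yields exact characterizations for checking a stationary policy and for optimizing over deterministic and randomized stationary policies. The same budget construction gives EXPTIME-completeness for history-dependent policies without rewards (section 5). For stationary policies and fixed $p_0\le1/50$, improving the budget guarantee of the Markov inequality by a factor of three is NP-hard (section 6).

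We have not determined whether SUM-ETR is strictly harder than $\exists\mathbb R^\Sigma$, nor the best constant between 1 and 3 in Theorem 6. Our upper bounds also do not cover resources that can be replenished.
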